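\documentclass[leqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\cC}{\mathcal C}
\newcommand{\La}{\Lambda}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Random Walks with Completely Monotone Tie Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The central binomial tail is a multiple of a sum of tie probabilities, and these
form a mixture of geometric sequences. This paper determines which random walks
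$S_n$, with nonnegative integer steps having an atom at $0$, behave likewise at
every integer threshold. The sequence $(\P[S_n=kn])_{n\geq0}$ is completely
monotone for all integers $k\geq1$ if and only if a step is an independent sum of
coin flips and a generalized negative binomial convolution. Consequences include
moment criteria for polynomials with only negative zeros and for Thorin's class,
and the corresponding classification for upper tails in steep exponential
families.
\end{abstract}

\maketitle

\section{Introduction}
Let $X$ be a random variable with values in $\{0,1,2,\ldots\}$ and $\P[X=0]>0$,
set $f(z)=\E z^X$, and let $S_n$ be the sum of $n$ independent copies of $X$.
Given an integer $k\geq1$, call the event $[S_n=kn]$ a \emph{tie}, and write
\begin{equation}
\label{eq:ties}
u_n(k)=\P[S_n=kn]=[z^{kn}]f(z)^n,\qquad n\geq0.
\end{equation}
When $X$ is the binomial variable $B(p,2)$ with $p<1/2$, Telgarsky
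\cite[Theorem 1.1]{T} showed that the ties add up to the central binomial tail:
\begin{equation}
\label{eq:telgarsky}
\P[B(p,2n-1)\geq n]=(1/2-p)\sum_{j\geq n}u_j(1).
\end{equation}
He then bounded this tail from both sides by replacing the summands with geometric
sequences. One reason this works is that, with $\sigma=\sqrt{p(1-p)}$,
\[
u_j(1)=\binom{2j}{j}\sigma^{2j}
=\frac1\pi\int_0^\pi\bigl(2\sigma\cos(\theta/2)\bigr)^{2j}\,d\theta
\]
is itself a mixture of geometric sequences. By Hausdorff's theorem, the mixtures
of the sequences $(t^n)_{n\geq0}$ over $t\in[0,1]$ are the \emph{completely
monotone} sequences, those whose successive differences alternate in sign.

Which walks have this property at every threshold? A fair three-sided die does
not: the numbers $3^nu_n(1)$ begin $1,1,3,7$, and $1\cdot7<3^2$ violates the
Cauchy--Schwarz inequality. The full answer needs no assumption on the moments of
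$X$.

\begin{thm}
\label{thm:ties}
For $X$ as above, $(u_n(k))_{n\geq0}$ is completely monotone for every integer
$k\geq1$ if and only if
\begin{equation}
\label{eq:law}
f(z)=\prod_i(1-p_i+p_iz)\cdot
\exp\left(\lambda(z-1)+\int_{(0,1)}\ln\frac{1-\beta}{1-\beta z}\,U(d\beta)\right),
\end{equation}
where the finitely or countably many $p_i\in(0,1)$ are summable, $\lambda\geq0$,
and $U$ is a positive measure with $\int|\ln(1-\beta)|\,U(d\beta)<\infty$.
\end{thm}

The product in \eqref{eq:law} describes independent coin flips. The exponential
describes a \emph{generalized negative binomial convolution}
\cite[Chapter 8]{B}, meaning a limit of sums of independent negative binomial
variables; Poisson variables are included. So, up to sums and limits, only
Bernoulli and negative binomial steps occur.

For general steps, the tail is not given by a formula like \eqref{eq:telgarsky},
and the question can be asked of the tail separately. The bias $p$ is then
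replaced by an exponential tilt. Let $R$ be the radius of convergence of $f$, and
for $s\in(0,R)$ set $\P_s[X=j]=\P[X=j]s^j/f(s)$. Call this family \emph{steep} if
$R=\infty$, or if $\E_sX\to\infty$ as $s\uparrow R$.

\begin{thm}
\label{thm:tails}
Suppose the family is steep. Then $(\P_s[S_n\geq kn])_{n\geq0}$ is completely
monotone for all integers $k\geq1$ and all $s\in(0,R)$ with $\E_sX\leq k$ if and
only if \eqref{eq:law} holds with $U=0$.
\end{thm}

The main contribution is the ``only if'' half of these statements.
Section~\ref{sec:contour} restates Theorem~\ref{thm:ties} for power series and
proves its easier half, from which Section~\ref{sec:bounds} (``Closed-form
Bounds'') extends the geometric bounds of \cite{T} to the whole class.
Section~\ref{sec:converse} (``Recovering the Step from the Ties'') proves the
converse. The difficulty is that $f$ is given only on a disc, whereas
\eqref{eq:law} continues it to a slit plane and locates all of its zeros. The
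proof gains one more piece of that plane from each value of $k$.

Earlier work establishes the moment property for particular steps.
Section~\ref{sec:related} compares it with the present results, and derives the
criteria for negative zeros and for Thorin's class. Finally,
Section~\ref{sec:tails} treats Theorem~\ref{thm:tails}. Two technical arguments
are left to the appendices.

\section{Tie Probabilities via Contour Integrals}
\label{sec:contour}
Probability plays no role in the proof of Theorem~\ref{thm:ties}, so define
$u_n(k)=[z^{kn}]f(z)^n$ for any power series $f$. A \emph{moment sequence} will
mean the sequence of moments, of orders $n\geq0$, of a probability measure on
$[0,\infty)$. Such sequences are characterized by the positive semidefiniteness of
two Hankel matrices, and so are closed under pointwise limits. If the moments are
at most $C^n$, the measure is carried by $[0,C]$. Throughout, $\HH$ is the open
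upper half-plane, and
\[
M(z)=zf'(z)/f(z).
\]

\begin{defn}
The class $\cC$ consists of the functions
\begin{equation}
\label{eq:class}
f(z)=f(0)\,e^{\lambda z}\prod_i(1+\alpha_iz)\,
\exp\left(-\int\ln(1-\beta z)\,U(d\beta)\right),
\end{equation}
where $f(0)>0$, $\lambda\geq0$, the $\alpha_i>0$ are summable, and $U$ is a
positive measure on a bounded subset of $(0,\infty)$ with
$\int\beta\,U(d\beta)<\infty$.
\end{defn}

\begin{thm}
\label{thm:series}
Let $f$ be a real power series with $f(0)>0$ and positive radius of convergence.
Then $(u_n(k))_{n\geq0}$ is a moment sequence for every integer $k\geq1$ if and
only if $f\in\cC$.
\end{thm}

\begin{rem}
\label{rem:radius}
The coefficients of $f/f(0)$ in \eqref{eq:class} dominate those of
$-\int\ln(1-\beta z)\,U(d\beta)$. Hence the radius of convergence is
$1/\max\supp U$ when $U\neq0$. For the same reason, $f(1)=1$ forces $U$ to be
carried by $(0,1)$ and to integrate $\ln(1-\beta)$. Thus
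Theorem~\ref{thm:series} contains Theorem~\ref{thm:ties}, with
$p_i=\alpha_i/(1+\alpha_i)$.
\end{rem}

Sufficiency follows by moving Cauchy's integral to the path of steepest descent.

\begin{lem}
\label{lem:curve}
Let
\begin{equation}
\label{eq:finite}
f(z)=f(0)\prod_{i=1}^d(1+\alpha_iz)\prod_{j=1}^m(1-\beta_jz)^{-c_j},
\end{equation}
where $f(0)>0$, $\alpha_1>\dots>\alpha_d>0$, $m\geq0$, and $\beta_j,c_j>0$. Let
$1\leq k<d$. There is a smooth arc $z(\theta)=r(\theta)e^{i\theta}$,
$0\leq\theta\leq\pi$, with $r>0$, along which $\Im\ln f=k\theta$. Its starting
point satisfies $M(r(0))=k$ and $\beta_jr(0)<1$ for all $j$. With $g(z)=f(z)/z^k$,
\begin{equation}
\label{eq:mixture}
g(z(\theta))>0,\qquad u_n(k)=\frac1\pi\int_0^\pi g(z(\theta))^n\,d\theta.
\end{equation}
\end{lem}
\begin{proof}
Here
\[
M(z)=\sum_i\frac{\alpha_iz}{1+\alpha_iz}+\sum_j\frac{c_j\beta_jz}{1-\beta_jz},
\]
so $\Im M>0$ on $\HH$, and $M'>0$ on the real line away from the poles. Set
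$F(r,\theta)=\Im\ln f(re^{i\theta})-k\theta$. For $\theta\in(0,\pi)$, one has
$r\,\partial_rF=\Im M>0$, and $F$ increases in $r$ from $-k\theta$ to
$(d-k)\theta+(\pi-\theta)\sum c_j>0$. It therefore has a unique zero $r(\theta)$,
which is smooth in $\theta$.

Next consider the endpoints. There is an $r_0>0$, below every $1/\beta_j$, with
$M(r_0)=k$. Near $(r_0,0)$, the function $F/\theta$ is smooth, and it equals
$M(r)-k$ at $\theta=0$. By the implicit function theorem, $r(\theta)$ extends
smoothly with $r(0)=r_0$. On $(-1/\alpha_{k+1},-1/\alpha_k)$, the boundary value
of $\Im\ln f$ is $k\pi$, and $M$ increases from $-\infty$ to $\infty$. The same
argument, applied to $F/(\theta-\pi)$, shows that the arc ends at the point of
this interval where $M=k$.

The arc and its mirror image bound a region which is starlike about $0$, and $f$
is holomorphic on its closure. On the arc, $g=|g|>0$. Since
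$dz/z=(r'/r+i)\,d\theta$, the formula $u_n(k)=\frac1{2\pi i}\oint g^n\,dz/z$
reduces to \eqref{eq:mixture}.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:series}]
Fix $k$. Every $f\in\cC$ is a coefficientwise limit of functions
\eqref{eq:finite} with $d>k$. Indeed, truncate the product, replace
$e^{\lambda z}$ by $(1+\lambda z/N)^N$, and approximate the finite measure
$\beta\,U(d\beta)$ by finitely supported ones; then add and perturb small
$\alpha_i$ as needed. Each $u_n(k)$ is a polynomial in finitely many coefficients
of $f$, so the moment property in \eqref{eq:mixture} passes to the limit.
\end{proof}

\begin{rem}
No finite set of thresholds suffices in Theorem~\ref{thm:ties}. The function
\[
\frac{\sqrt{1+z/2}}{1-z/2}\prod_{j=1}^{K+1}(1+jz)
\]
has positive coefficients, and so is a multiple of a probability generating
function. For $k\leq K$, the proof of Lemma~\ref{lem:curve} applies to it
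unchanged, since the arc ends in $(-1,0)$. But the function branches at $-2$, so
it is not in $\cC$.
\end{rem}

\section{Closed-form Bounds}
\label{sec:bounds}
When $\sum_ju_j(k)$ is finite, there is a last tie, and it occurs at time $n$ with
probability $u_n(k)/\sum_ju_j(k)$. Complete monotonicity says that this time is a
mixture of geometric variables. Its tail can then be bounded using two terms.

\begin{cor}
Suppose that \eqref{eq:law} holds, $k\geq1$, $\P[X=k]>0$, and
$\rho=\inf_{0<s<R}f(s)/s^k<1$. Then, writing $u_n=u_n(k)$,
\[
\frac{u_n}{1-u_{n+1}/u_n}\leq\sum_{j\geq n}u_j\leq\frac{u_n}{1-\rho}.
\]
\end{cor}

In the setting of \eqref{eq:telgarsky}, $\rho=4\sigma^2$ and
$u_{n+1}/u_n=4\sigma^2(2n+1)/(2n+2)$. Stirling's approximation and the inequality
$(2n+1)/(2n+2)\geq\sqrt{n/(n+1)}$ then recover the upper bound of
\cite[Theorem 3.3]{T} and the lower bound of \cite[Theorem 3.4]{T}.

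\begin{proof}
Since $0<u_n\leq\rho^n$, the measure $\nu$ with moments $u_n$ is carried by
$[0,\rho]$. The sum equals $\int t^n(1-t)^{-1}\nu(dt)$, which gives the upper
bound. By Cauchy--Schwarz, its product with
$\int t^n(1-t)\,\nu(dt)=u_n-u_{n+1}$ is at least $u_n^2$.
\end{proof}

\section{Recovering the Step from the Ties}
\label{sec:converse}
This section proves necessity in Theorem~\ref{thm:series}. Assume throughout that
every $(u_n(k))_{n\geq0}$ is a moment sequence. By Cauchy's estimates, the
representing measures have compact support. Multiplying $f$ by a positive constant
only dilates them, so take $f(0)=1$.

The arc of Lemma~\ref{lem:curve} is not available, since it may leave the disc on
which $f$ is defined. Its place is taken by a conformal map, built from the
measures, onto the region which the arc ought to enclose. For a compactly
supported positive measure $\mu$ on $\R$, set
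\[
\La_\mu(\xi)=\int\ln(\xi-t)\,\mu(dt),\qquad
\xi\in\CC\setminus[\min\supp\mu,\infty),
\]
with arguments in $(0,2\pi)$. For a monic polynomial $P$ with only real zeros,
$\La_P$ denotes this function for the counting measure of the zeros; it is a
branch of $\ln P$. For a probability measure $\nu$, set $\psi_\nu=\exp\La_\nu$.
(This is the Markov--Krein transform, up to a reciprocal; see \cite{K}.) Near
infinity,
\[
\psi_\nu(\xi)=\xi\exp\int\ln(1-t/\xi)\,\nu(dt)=\xi+O(1)
\]
is single valued and meromorphic. The required mapping properties of $\La_\mu$ are
collected in Appendix~\ref{sec:support}.

\begin{defn}
A \emph{chart of order $k$} is a pair $(P,\nu)$ of the following kind. The
polynomial $P$ is monic of degree $k$ with only real zeros; $\nu$ is a compactly
supported probability measure on $[a,\infty)$, where $a$ is the largest zero of
$P$; and
\begin{equation}
\label{eq:chart}
\psi_\nu(\xi)^k\,f\bigl(1/\psi_\nu(\xi)\bigr)=P(\xi)
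\qquad\text{for all large }|\xi|.
\end{equation}
\end{defn}

Charts are linked to ties by a change of variable. Let $\oint$ denote integration
over a large, positively oriented circle. The number $u_n(k)$ is the constant term
of $(y^kf(1/y))^n$. So for any $\psi(\xi)=\xi+O(1)$ meromorphic at infinity,
substituting $y=\psi(\xi)$ gives
\begin{equation}
\label{eq:residue}
u_n(k)=\frac1{2\pi i}\oint\bigl(\psi^kf(1/\psi)\bigr)^n\,\frac{\psi'}{\psi}\,d\xi.
\end{equation}

\begin{lem}
\label{lem:base}
There is a chart of order $1$.
\end{lem}
\begin{proof}
Let $\psi$ be the inverse near infinity of $y\mapsto yf(1/y)=y+O(1)$, and let
$\nu$ be the measure on $[0,\infty)$ with moments $u_n(1)$. By
\eqref{eq:residue},
\[
\psi'/\psi=\sum_{n\geq0}u_n(1)\xi^{-n-1}=\psi_\nu'/\psi_\nu.
\]
Thus $\psi=\psi_\nu$, and \eqref{eq:chart} holds with $P(\xi)=\xi$.
\end{proof}

The heart of the argument is the passage from one threshold to the next.

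\begin{lem}
\label{lem:step}
Given a chart $(P,\nu)$ of order $k$, there is a chart $(Q,\hat\nu)$ of order
$k+1$ with the following property: for every $\xi\in\HH$, some $\zeta\in\HH$
satisfies
\begin{equation}
\label{eq:transfer}
\La_{\hat\nu}(\zeta)=\La_\nu(\xi),\qquad
\La_Q(\zeta)=\La_P(\xi)+\La_\nu(\xi).
\end{equation}
\end{lem}

A polynomial of degree $k+1$ has $k+1$ inverse branches. The old chart will
determine the new one on $k$ of them, and the moments $u_n(k+1)$ will determine a
sum over all of them, and hence the remaining branch. (The device of converting
vanishing moments into a vanishing sum over branches is familiar from the
polynomial moment problem \cite{PM}.)

\begin{proof}
\emph{Step 1: the polynomial.} Set $\La=\La_P+\La_\nu$. By
Lemma~\ref{lem:levels}, $\La$ maps $\HH$ conformally onto a set
\[
\{s+i\pi\tau:\ 0<\tau<k+1,\ s>h(\tau)\},
\]
where $h(\tau)=-\infty$ for every noninteger $\tau>1$. Let $Q$ be the polynomial
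given by Lemma~\ref{lem:comb} for $h(1),\ldots,h(k)$, and let $b$ be its largest
zero. Then
\begin{equation}
\label{eq:combs}
\La(\HH)\subseteq\La_Q(\HH),\quad
\text{and the two sets agree in }\{\Im w\geq\pi\}.
\end{equation}

\emph{Step 2: the change of variable.} Let $\gamma$ and $\gamma_Q$ be the curves
in $\HH$ on which $\Im\La=\pi$ and $\Im\La_Q=\pi$, respectively.
Lemma~\ref{lem:levels}(b) applies to both; for $Q$, the probability measure is the
unit mass at $b$. Thus $\gamma$ starts at a real point $c_0\leq\min\supp\nu$, and
$\gamma_Q$ starts at a real point $c\leq b$. Write $A^*$ for the mirror image of a
set $A$ in the real axis. The curve $\gamma_Q\cup\{c\}\cup\gamma_Q^*$ is a graph
over the imaginary axis. It splits the plane into an open left part $E$ and an
open right part $\Sigma$.

Set $\chi=\La^{-1}\circ\La_Q$. This maps the domain
$V=\{\zeta\in\HH:\La_Q(\zeta)\in\La(\HH)\}$ conformally onto $\HH$. By
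\eqref{eq:combs}, $V$ contains $E\cap\HH$ and $\gamma_Q$. Moreover, $\chi$ maps
$\gamma_Q$ onto $\gamma$, and maps $E\cap\HH$ onto the part of $\HH$ to the left
of $\gamma$. These two regions are Jordan domains on the sphere, so by
Carath\'eodory's theorem $\chi$ extends to a homeomorphism of their closures. It
must take the remaining boundary arc $(-\infty,c)$ onto $(-\infty,c_0)$. By
reflection, $\chi$ extends holomorphically to the open set
\[
N=V\cup V^*\cup(-\infty,c)\ \supseteq\ \CC\setminus(\Sigma\cup\{c\}),
\]
with values in the domain of $\La_\nu$.

At infinity, $e^{\La/(k+1)}$ and $e^{\La_Q/(k+1)}$ are real meromorphic germs of
the form $\zeta+O(1)$. The inverse of the first, composed with the second, is
another such germ, and so it maps the large points of $\HH$ into $\HH$. Hence $V$
contains all large points of $\HH$, and $\chi$ agrees with this germ at all large
points of $N$. Set $\Psi=\psi_\nu\circ\chi$. Near infinity, $\Psi=\zeta+O(1)$, and
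\eqref{eq:chart} gives
\begin{equation}
\label{eq:newchart}
\Psi^{k+1}f(1/\Psi)=(P\psi_\nu)\circ\chi=Q.
\end{equation}

\emph{Step 3: the measure.} Since $Q$ maps $[b,\infty)$ homeomorphically onto
$[0,\infty)$, the moment hypothesis provides a compactly supported probability
measure $\hat\nu$ on $[b,\infty)$ with
\[
u_n(k+1)=\int Q^n\,d\hat\nu,\qquad n\geq0.
\]
It remains to prove that $\Psi=\psi_{\hat\nu}$. On $N$, which avoids $[b,\infty)$,
define
\[
\delta=\La_\nu\circ\chi-\La_{\hat\nu}.
\]
The imaginary parts of both terms lie in $(0,\pi)$ on $V$, lie in $(\pi,2\pi)$ on
$V^*$, and equal $\pi$ on $(-\infty,c)$. So $|\Im\delta|<\pi$, and $\delta$ is the
principal logarithm of $\Psi/\psi_{\hat\nu}$. In particular, it extends
holomorphically to a neighborhood of infinity, with $\delta(\infty)=0$.

By \eqref{eq:residue}, \eqref{eq:newchart}, and Cauchy's formula,
\[
\frac1{2\pi i}\oint Q^n\delta'\,d\zeta=u_n(k+1)-\int Q^n\,d\hat\nu=0.
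\]
Integration by parts gives $\oint Q^nQ'\delta\,d\zeta=0$ for all $n\geq0$. Now let
$|w|$ exceed the maximum of $|Q|$ on the circle of integration. The function
$Q'\delta/(w-Q)$ is $O(\zeta^{-2})$ at infinity, so summing its residues outside
the circle yields
\begin{equation}
\label{eq:trace}
\sum_{Q(\zeta)=w}\delta(\zeta)
=\frac1{2\pi i}\oint\frac{Q'\delta}{w-Q}\,d\zeta
=\sum_{n\geq0}\frac{w^{-n-1}}{2\pi i}\oint Q^nQ'\delta\,d\zeta=0.
\end{equation}

\emph{Step 4: $\delta$ vanishes.} The map $\La_Q$ takes $\Sigma\cap\HH$
conformally onto the strip $0<\Im w<\pi$, so $Q$ takes $\Sigma\cap\HH$ conformally
onto $\HH$. This forces $Q'>0$ on $(c,\infty)$. By symmetry, $Q$ maps $\Sigma$
conformally onto $\CC\setminus(-\infty,Q(c)]$. Along $\gamma_Q$, the polynomial
$Q$ is negative with strictly increasing modulus, so $Q<Q(c)$ there.

Take $\zeta\in\Sigma\cup\gamma_Q\cup\gamma_Q^*$, and let $\zeta_1,\ldots,\zeta_k$
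be the zeros of the polynomial $\eta\mapsto(Q(\eta)-Q(\zeta))/(\eta-\zeta)$. By
the preceding paragraph, none of them lies in $\Sigma\cup\{c\}$, so all lie in
$N$. The function
\[
\tilde\delta(\zeta)=-\sum_{j=1}^k\delta(\zeta_j)
\]
is symmetric in these zeros, and so is holomorphic near every such $\zeta$. By
\eqref{eq:trace}, $\tilde\delta=\delta$ at the large points of $\gamma_Q$ and
$\gamma_Q^*$. Both functions are holomorphic along the whole of these two curves,
so they agree on a neighborhood of each.

Consequently, $\delta$ on $E$ and $\tilde\delta$ on $\Sigma$ join into one
holomorphic function on $\CC\setminus\{c\}$, whose imaginary part is bounded by
$k\pi$. Such a function is constant, by the theorems of Riemann and Liouville
applied to $e^{i\delta}$. Since $\delta\to0$ along the negative axis, the constant
is $0$.

Thus $\Psi=\psi_{\hat\nu}$ near infinity, and \eqref{eq:newchart} says that
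$(Q,\hat\nu)$ is a chart. Since $V$ is connected, $\delta=0$ on all of $V$, and
\eqref{eq:transfer} holds with $\zeta=\chi^{-1}(\xi)$.
\end{proof}

Each chart continues $f$ to some region. The next task is to show that these
regions fill the slit plane $\Omega=\CC\setminus[0,\infty)$.

\begin{lem}
\label{lem:exhaust}
The function $f$ continues holomorphically to $\Omega$, it has no nonreal zeros,
and $\Im M\geq0$ on $\HH$.
\end{lem}
\begin{proof}
Let $(P_k,\nu_k)$ be the charts produced by Lemmas~\ref{lem:base}
and~\ref{lem:step}, let $b_k$ be the largest zero of $P_k$, and write
$\La_k=\La_{\nu_k}$. By Lemma~\ref{lem:levels}(a) and symmetry, $\La_k$ maps the
upper and lower half-planes injectively into the strips $0<\Im w<\pi$ and
$\pi<\Im w<2\pi$. It maps $(-\infty,b_k)$ monotonically into the line
$\Im w=\pi$. In each case, the image contains the horizontal ray to the right of
any of its points.

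Therefore $z=e^{-\La_k(\xi)}$ maps $\CC\setminus[b_k,\infty)$ conformally onto a
domain $D_k\subseteq\Omega$ which contains the segment $(0,z]$ whenever it
contains $z$. By \eqref{eq:chart}, the formula
\begin{equation}
\label{eq:continuation}
f(z)=z^kP_k(\xi)
\end{equation}
continues $f$ along these segments. The continuations for different $k$ are thus
consistent, and they have no nonreal zeros. Let $a_1,\ldots,a_k$ be the zeros of
$P_k$. Logarithmic differentiation of \eqref{eq:continuation} gives, for
$\xi\in\HH$,
\[
M(z)=k-\sum_{j=1}^k\frac1{(\xi-a_j)\La_k'(\xi)},\qquad
(\xi-a_j)\La_k'(\xi)=1+\int\frac{t-a_j}{\xi-t}\,\nu_k(dt).
\]
The last expression has imaginary part at most $0$, because $t\geq a_j$. So
$\Im M(z)\leq0$, while $\Im z<0$. By symmetry, $\Im M\geq0$ on $D_k\cap\HH$.

It remains to show that $\bigcup_kD_k=\Omega$. Starting from $\xi_1=i$ and
applying \eqref{eq:transfer} repeatedly gives points $\xi_k\in\HH$ for which
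\[
\La_k(\xi_k)=\ell+i\theta\qquad\text{and}\qquad
k\theta-\Im\La_{P_k}(\xi_k)=K
\]
do not depend on $k$; here $\theta\in(0,\pi)$. Write
$\xi_k=b_k+r_ke^{i\theta_k}$. Since $\arg(\xi_k-t)$ increases with $t$, one has
$\Im\La_{P_k}(\xi_k)\leq k\theta_k$ and $\theta_k\leq\theta$. Let $\tilde\nu_k$ be
the image of $\nu_k$ under $t\mapsto(t-b_k)/r_k$. Then
\[
0\leq\theta-\theta_k
=\int_{[0,\infty)}\bigl(\arg(e^{i\theta_k}-t)-\theta_k\bigr)\,\tilde\nu_k(dt)
\leq\frac Kk.
\]
Hence $\theta_k\to\theta$. For each $\epsilon>0$, the integrand on
$[\epsilon,\infty)$ is then bounded below by a positive constant for large $k$. So
$\tilde\nu_k$ converges weakly to the unit mass at $0$.

On $\Omega$, set $F_k(\eta)=\La_k(b_k+r_k\eta)$. Then
$F_k(e^{i\theta_k})=\ell+i\theta$, and
$F_k'(\eta)=\int(\eta-t)^{-1}\tilde\nu_k(dt)\to1/\eta$ locally uniformly. Thus
$e^{-F_k(\eta)}\to e^{-\ell}/\eta$ locally uniformly. The limit maps $\Omega$ onto
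itself, and $D_k$ is the image of $e^{-F_k}$. By Hurwitz's theorem, every point of
$\Omega$ lies in $D_k$ for all large $k$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:series}]
By Lemma~\ref{lem:exhaust}, the function $-M(1/y)$ is holomorphic on $\HH$ with
nonnegative imaginary part. It is also real and holomorphic at infinity, where it
vanishes. By the Nevanlinna representation, it equals
$\int(\beta-y)^{-1}\omega(d\beta)$ for a finite positive measure $\omega$ with
compact support. Equivalently,
\begin{equation}
\label{eq:logder}
\frac{f'(z)}{f(z)}=\int\frac{\omega(d\beta)}{1-\beta z}.
\end{equation}
On the negative axis, $f'/f$ is real and meromorphic, with residue $m$ at a zero
$-1/\alpha$ of $f$ of order $m$. By Stieltjes inversion, the part of $\omega$ on
$(-\infty,0)$ consists of atoms of mass $m\alpha$ at the corresponding points
$-\alpha$. List these $\alpha$ with multiplicity, and set $\lambda=\omega(\{0\})$
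and $U(d\beta)=\omega(d\beta)/\beta$ on $(0,\infty)$. Integrating
\eqref{eq:logder} gives \eqref{eq:class}.
\end{proof}

\section{Relationship to Total Positivity and Thorin's Class}
\label{sec:related}
Sufficiency was known for a single binomial or negative binomial factor.
M{\l}otkowski and Penson \cite{MP} proved that $\binom{an+r}{n}$ is a moment
sequence when $a\geq1$ and $-1\leq r\leq a-1$, and subsequences of the cases $r=0$
and $r=-1$ cover these two steps. Liu and Pego \cite{LP} gave a proof using Pick
functions, and they record the binomial case of \eqref{eq:mixture}. Alzer \cite{A}
treated binomial point probabilities with a real parameter.

Shapiro and \v Stampach \cite[Section 2.2]{SS} studied the constant terms of the
powers of one Laurent polynomial. They showed that these are moments of a measure
on $\R$ when the associated Toeplitz matrices have real limiting spectrum, used an
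integral like \eqref{eq:mixture} over a polar curve, and asked whether the moment
property forces that spectrum to be real. Their question concerns a single value
of $k$. No classification obtained by letting $k$ vary appears to have been known,
even for polynomials.

The closest classification is that of Aissen, Edrei, Schoenberg, and Whitney
\cite{AESW}. It states that, when $f(0)>0$, the Toeplitz matrix of the
coefficients of $f$ has only nonnegative minors exactly when \eqref{eq:class}
holds with $U$ a sum of unit masses. Theorem~\ref{thm:series} is a counterpart for
the Hankel matrices $(u_{i+j}(k))_{i,j\geq0}$. The zeros must still have integer
orders, but the poles may have fractional orders and may spread into a cut. For
entire functions, the two classes coincide.

\begin{cor}
A real entire function $f$ with $f(0)>0$ has the Laguerre--P\'olya form
$f(0)e^{\lambda z}\prod_i(1+\alpha_iz)$, with $\lambda\geq0$ and summable
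$\alpha_i>0$, if and only if $(u_n(k))_{n\geq0}$ is a moment sequence for every
$k\geq1$. A real polynomial of degree $d$, with positive constant and leading
coefficients, has only negative real zeros if and only if this holds for
$1\leq k<d$.
\end{cor}
\begin{proof}
By Remark~\ref{rem:radius}, the entire members of $\cC$ are those with $U=0$. For
a polynomial with leading coefficient $a>0$, the conditions with $k\geq d$ are
automatic, since $u_n(d)=a^n$, and $u_n(k)=0$ for $k>d$ and $n\geq1$.
\end{proof}

At the other extreme are the members of $\cC$ without zeros. A random variable
$Y\geq0$ belongs to Thorin's class of \emph{generalized gamma convolutions}
\cite[Chapter 3]{B} if
\[
-\ln\E e^{-sY}=\lambda s+\int_{(0,\infty)}\ln(1+s/t)\,W(dt),\qquad s\geq0,
\]
for some $\lambda\geq0$ and some positive measure $W$.

\begin{cor}
Let $Y\geq0$, and let $T_n$ be the sum of $n$ independent copies of $Y$. Then $Y$
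is a generalized gamma convolution if and only if
$\bigl(\E[T_n^{kn}e^{-T_n}]/(kn)!\bigr)_{n\geq0}$ is completely monotone for every
integer $k\geq1$.
\end{cor}
\begin{proof}
The sequence is $u_n(k)$ for the probability generating function
$f(z)=\E e^{(z-1)Y}$. This function has no negative zeros, so no $p_i$ can occur
in \eqref{eq:law}. The substitutions $s=1-z$ and $t=(1-\beta)/\beta$ turn what
remains into the definition above.
\end{proof}

\section{General Tails via Ties}
\label{sec:tails}
The classical instance of a monotone tail is the Newton--Pepys dice problem, in
which $\P[B(1/6,6n)\geq n]$ decreases with $n$; see Chaundy and Bullard \cite{CB}.
Sufficiency in Theorem~\ref{thm:tails} is a statement of this type for differences
of all orders, and is proved in Appendix~\ref{sec:pf_tails}. Necessity comes from
Theorem~\ref{thm:series}, because under a strong downward tilt the tail consists
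almost entirely of the tie.

\begin{proof}[Proof of necessity in Theorem~\ref{thm:tails}]
Fix $k$. As $s\to0$, one has $\E_sX\to0$, and
\[
\left(\frac{f(s)}{s^k}\right)^n\P_s[S_n\geq kn]
=\sum_{j\geq0}\P[S_n=kn+j]\,s^j\longrightarrow u_n(k).
\]
The left side is a moment sequence for small $s$, hence so is the limit. By
Theorem~\ref{thm:series}, $f\in\cC$.

Suppose $U\neq0$. Then $R=1/\max\supp U$ is finite, so $\E_sX\to\infty$ as
$s\uparrow R$. Let $\kappa_j=(s\,d/ds)^j\ln f(s)$ be the cumulants of $X$ under
$\P_s$, and set
\[
m_j=\int\frac{\beta s}{(1-\beta s)^j}\,U(d\beta).
\]
The entire factors in \eqref{eq:class} make bounded contributions to the
cumulants as $s\uparrow R$, so
\[
\kappa_1=m_1+O(1),\qquad\kappa_2=m_2+O(1),\qquad\kappa_3\geq m_3-O(1).
\]
Now $m_0$ is bounded and $m_1\to\infty$, while Cauchy--Schwarz gives
$m_3/m_2\geq m_2/m_1\geq m_1/m_0$. Thus $\kappa_3>3\kappa_2$ for all $s$ near $R$.
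Choose such an $s$ for which $\kappa_1$ is an integer $k$.

Under $\P_s$, the step has span $1$ and moments of all orders. The Edgeworth
expansion for lattice laws \cite[Section XVI.4, Theorem 2]{F}, evaluated at the
midpoint $kn-1/2$, reads
\[
\P_s[S_n\geq kn]=\frac12+
\frac{3\kappa_2-\kappa_3}{6\kappa_2\sqrt{2\pi n\kappa_2}}+o(n^{-1/2}).
\]
The tail therefore approaches $1/2$ from below, which a nonincreasing sequence
cannot do. Hence $U=0$.
\end{proof}

\begin{rem}
Without steepness, the first paragraph still shows that \eqref{eq:law} is
necessary, but which measures $U$ can occur is not determined here. Steps which
are unbounded in both directions are also not treated, since the induction of
Section~\ref{sec:converse} starts from the bottom of the support.
\end{rem}

\appendix
\section{Supporting Lemmas}
\label{sec:support}

\begin{lem}
\label{lem:levels}
Let $\mu$ be a compactly supported positive measure on $\R$ of mass $m>0$, and
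write $\La=\La_\mu$.
\begin{enumerate}
\item[(a)] For $0<\tau<m$, the set $\{\xi\in\HH:\Im\La=\pi\tau\}$ is a smooth
graph $\{x_\tau(y)+iy:y>0\}$, and $\Im\La>\pi\tau$ exactly to its left. Along it,
$\Re\La$ increases strictly from some $h(\tau)\in[-\infty,\infty)$ to $\infty$.
Thus $\La$ maps $\HH$ conformally onto
$\{s+i\pi\tau:0<\tau<m,\ s>h(\tau)\}$.
\item[(b)] Suppose $\mu$ is the sum of a probability measure $\nu$ and unit masses
at $a_1\geq\dots\geq a_k$, where $k\geq1$ and $a_1\leq a_0:=\min\supp\nu$. Then
$h(\tau)=-\infty$ for every noninteger $\tau\in(1,k+1)$. Furthermore, $x_1(y)$
converges to a point of $[a_1,a_0]$ as $y\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) On $\HH$, one has $\partial_x\Im\La=\Im\La'<0$. So along each horizontal line,
$\Im\La$ decreases strictly from $m\pi$ to $0$, which gives the graph. Put
$\xi(y)=x_\tau(y)+iy$. The derivative $v=\La'(\xi)\xi'$ is real, and
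$1=\Im\xi'=v\Im(1/\La')$ shows that $v>0$. Lastly, $\Re\La\geq m\ln y\to\infty$.

(b) Let $j<\tau<j+1$ with $1\leq j\leq k$. Then
\[
\mu((a_j,\infty))\leq j<\tau<j+1\leq\mu([a_j,\infty)).
\]
As $\epsilon\to0$, dominated convergence gives
$\Im\La(a_j+\epsilon e^{i\varphi})\to\pi\mu((a_j,\infty))+\varphi\mu(\{a_j\})$.
Choose two angles $\varphi\in(0,\pi)$ whose limits lie on opposite sides of
$\pi\tau$. For small $y$, the level curve lies between the two corresponding rays,
so it tends to $a_j$. Along it,
$\Re\La\leq\ln|\xi-a_j|+O(1)\to-\infty$.

Now let $y\to0$ with $x$ fixed. If $x<a_1$, then
$\liminf\Im\La(x+iy)\geq2\pi$. If $x>a_0$, then
$\limsup\Im\La(x+iy)\leq\pi\nu([x,\infty))<\pi$. So the limit points of $x_1(y)$
form a subinterval of $[a_1,a_0]$. Suppose it has more than one point. The
function $\La-i\pi$ continues from $\HH$ across $(a_1,a_0)$ and is real there, and
some limit point $x\in(a_1,a_0)$ has $\La'(x)\neq0$. Near this $x$, the function
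$\La-i\pi$ is real only on the real axis. The level curve then cannot accumulate
at $x$, a contradiction.
\end{proof}

The second lemma is quoted. It is the comb representation of polynomials with real
zeros, which goes back to MacLane and Vinberg; see Eremenko and Yuditskii
\cite[Section 2, (1) and Theorem 1]{EY}. The polynomial there is made monic by a
change of sign and a dilation of the variable.

\begin{lem}
\label{lem:comb}
Given $h_1,\ldots,h_k\in[-\infty,\infty)$, there is a monic polynomial $Q$ of
degree $k+1$ with only real zeros such that $\La_Q$ maps $\HH$ conformally onto
\[
\{0<\Im w<(k+1)\pi\}\setminus\bigcup_{j=1}^k\{s+i\pi j:-\infty<s\leq h_j\}.
\]
\end{lem}

\section{Proof of Sufficiency in Theorem~\ref{thm:tails}}
\label{sec:pf_tails}
Tilting preserves the form \eqref{eq:law} with $U=0$, so take $s=1$ and
$\E X\leq k$. Each tail probability depends continuously on finitely many
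coefficients of $f$. By approximation, it is therefore enough to treat
\[
f(z)=\prod_{i=1}^d(1-p_i+p_iz),\qquad\sum_ip_i<k<d,
\]
with distinct $p_i\in(0,1)$. Let $z=z(\theta)$ and $g$ be as in
Lemma~\ref{lem:curve}. Since $M(1)<k$, the arc starts to the right of $1$, so it
and its mirror image enclose both $0$ and $1$. Deforming a large circle to this
contour gives
\[
\P[S_n\geq kn]=\frac1{2\pi i}\oint g(z)^n\frac{dz}{z-1}
=\frac1\pi\int_0^\pi g(z)^n\,\Im\frac{z'}{z-1}\,d\theta.
\]
The tails are at most $1$, so it suffices to show that
$\Im(z'/(z-1))\geq0$ for $\theta\in(0,\pi)$.

The derivative $q=\frac d{d\theta}\ln g(z)=(M(z)-k)z'/z$ is real. Because
$\Im(z'/z)=1$ and $\Im M>0$, it is negative. Put $v=z-1$. Then $z'/(z-1)=q/G$,
where
\[
G=\frac{v\,g'(z)}{g(z)}=\sum_i\frac{p_iv}{1+p_iv}-\frac{kv}{1+v},
\]
so the claim becomes $\Im G\geq0$.

Let $\varphi=\arg v\in(\theta,\pi)$, and for $p\in(0,1]$ let
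$\vartheta(p)=\arg(1+pv)\in(0,\theta]$. The equation of the arc is
$\sum_i\vartheta(p_i)=k\theta$. By the law of sines,
$|1+pv|=\sin\varphi/\sin(\varphi-\vartheta)$, whence
\[
p\,\vartheta'(p)=\Im\frac{pv}{1+pv}=\vartheta\,\varepsilon(\vartheta),
\qquad\text{where}\quad
\varepsilon(t)=\frac{\sin t}{t}\cdot\frac{\sin(\varphi-t)}{\sin\varphi}.
\]
The function $\varepsilon$ is log-concave on $[0,\theta]$ with
$\varepsilon(0)=1$, so $\varepsilon\geq\min\{1,\varepsilon(\theta)\}$ there. If
$\varepsilon(\theta)\geq1$, then $\vartheta(p)/p$ is nondecreasing, and
\[
k\theta=\sum_i\vartheta(p_i)\leq\theta\sum_ip_i<k\theta,
\]
which is impossible. Thus $\varepsilon\geq\varepsilon(\theta)$ on $[0,\theta]$,
and
\[
\Im G=\sum_i\vartheta(p_i)
\bigl(\varepsilon(\vartheta(p_i))-\varepsilon(\theta)\bigr)\geq0.
\]
This completes the proof. \qed

\end{document}
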